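# Multiagent Unfolding and Partially Observed Systems with Two Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems with $n$ states that must be controlled without knowledge of the state. When the number of controls is unrestricted, the shortest control sequence that terminates such a system may have length $2^n-1$. The shortest sequence that merges all states (careful synchronization), or that makes a product of nonnegative matrices positive (primitivity), may have length $3^{n/3+o(n)}$. The corresponding growth rates for two controls have been open, with lower bounds of about $2^{n/3}$. We show that two controls attain all three unrestricted rates. Our approach is to apply a multiagent control one agent at a time, as in multiagent rollout, while adding only $O(\log n)$ states to the system. We also consider problems with observations. We prove, with no complexity hypothesis, that a multitape Turing machine cannot decide safety of an $n$-state partially observed Markov decision problem in time $O(2^{(1-\epsilon)n})$, even with two controls and two observations.

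## 1. PROBLEM FORMULATION - CONTROL WITHOUT OBSERVATIONS

We consider a system with a finite state space $X$ and a finite control space $U$. A pair $(x,u)$ is either *forbidden*, or has a set $f(x,u)\subset X$ of possible next states. This set may be empty, in which case the process terminates. The system is *deterministic* if every $f(x,u)$ has exactly one element.

The controller does not see the state. It knows only the set $S$ of states that the system may occupy. We call $S$ the *uncertainty set*; it serves as the state for dynamic programming (DP). A control $u$ is *admissible* at $S$ if it is forbidden at no $x\in S$, and it then leads to
$$Su=\bigcup_{x\in S}f(x,u).$$
Admissibility and the notation $Sw$ extend to control sequences $w$. If $S\subset S'$ and $w$ is admissible at $S'$, then $w$ is admissible at $S$ and
$$Sw\subset S'w.\tag{1.1}$$

We will discuss three minimum time problems.

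(a) *Termination.* Given a system without forbidden pairs, find $w$ with $Xw=\emptyset$. Equivalently, given a set of nonnegative matrices, one for each control, find a product that equals zero. This is known as the mortality problem.

(b) *Merging.* Given a deterministic system, find $w$, admissible at $X$, such that $Xw$ is a single state. This is known as careful synchronization of a partial automaton.

(c) *Spreading.* Given a system without forbidden pairs, find $w$ with $\{x\}w=X$ for all $x$. Equivalently, find a positive product of the given nonnegative matrices. If one exists, the set of matrices is called primitive, and the minimal length is its exponent; see [BJO15] for connections with switched systems and consensus.

We denote by $Z_k(n)$, $M_k(n)$, and $P_k(n)$, respectively, the largest possible length of a shortest solution, over all solvable instances with at most $n$ states and $k$ controls.

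### 1.1. The Role of the Number of Controls

When the number of controls is unrestricted, the growth rates are known:
$$Z_\infty(n)=2^n-1,\qquad M_\infty(n)=3^{n/3+o(n)},\qquad P_\infty(n)=3^{n/3+o(n)}.\tag{1.2}$$
The first equality is due to Ryzhikov [Ryz24]; its upper bound holds because a shortest solution never repeats an uncertainty set. The second goes back to Rystsov [Rys80] (see also Martyugin [Mar10]). The third is due to Gerencsér, Gusev, and Jungers [GGJ18]. In the extremal examples the number of controls grows with $n$.

Several works have sought to approach these rates with a fixed number of controls. Martyugin [Mar13] proved $M_2(n)\ge 2^{\Omega(n/\log n)}$, and Vorel [Vor16] proved $M_2(n)\ge2^{\Omega(n)}$. The best bounds known to us are those of de Bondt, Don, and Zantema [BDZ19],
$$M_2(n)=\Omega(2^{n/3}n^{-3/2}),\qquad M_3(n)=\Omega(2^{2n/5}n^{-1}),$$
and those of [Ryz24],
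$$Z_2(n)=\Omega(2^{n/3}),\qquad Z_3(n)=\Omega(2^{n/2}).$$
We know of no larger growth rate for $P_2(n)$ than for $M_2(n)$. All these bounds are exponentially smaller than those of Eq. (1.2). We will close the gaps by showing that for some constant $c$ and all large $n$,
$$Z_2(n)\ge \frac{2^n}{n^c},\qquad M_2(n)\ge\frac{3^{n/3}}{n^c},\qquad P_2(n)\ge\frac{3^{n/3}}{n^c}.\tag{1.3}$$

### 1.2. The Price of Unfolding a Control

Our starting point is the reformulation that underlies the multiagent rollout algorithm of Bertsekas [Ber19], and that originates in [BeT96], Section 6.1.4. A control $u=(u^1,\ldots,u^m)$ is applied one component at a time, and intermediate states record the progress made. This shrinks the control space and enlarges the state space.

For rollout the extra states cost nothing. For our problems they are decisive: if each state is replaced by $C$ copies, a lower bound $\lambda^n$ becomes $\lambda^{n/C}$.

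We will instead unfold the DP problem whose states are the uncertainty sets. An intermediate DP state consists of an uncertainty set and some additional information, such as the index of the next agent to act. It can be represented as the *union* of the uncertainty set with a set of auxiliary system states. In this way the number of DP states is multiplied by a factor of order $m$, while only $O(\log m)$ system states are added.†

> † Some ingredients of the construction have precedents. Encoding the $j$th control as $b^ja$, with copies of all the states, is standard in the theory of synchronizing automata; see [Vor16] for reductions to two letters. Fleischer and Kufleitner [FlK19] used rotating tapes of states, with counters of logarithmic size, to obtain long chains in transition semigroups over a fixed alphabet. The timer of Section 2.2 is based on the classical maximal-length shift register sequences.

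## 2. UNFOLDING WITH FEW ADDITIONAL STATES

We say that $W\subset X$ is a *decision set* if at every $x\notin W$ no control is forbidden and $f(x,u)$ does not depend on $u$. We first show that only the states of a decision set have to be copied. We then arrange for a multiagent system to have a decision set of logarithmic size.

### 2.1. Reduction to Two Controls

Consider a system with $U=\{0,\ldots,k-1\}$, $k\ge2$, and a decision set $W$. Its *two-control version* has the state space
$$\hat X=(X\setminus W)\cup(W\times U),$$
where each $x\in W$ is identified with $(x,0)$. Thus $(k-1)|W|$ states are added. There are two controls:

- The control $b$ leaves the states of $X\setminus W$ unchanged, and moves $(x,j)$ to $\big(x,\min\{j+1,k-1\}\big)$.
- The control $a$ acts on $X\setminus W$ as all the original controls do. It moves $(x,j)$ to the set $f(x,j)$, and is forbidden at $(x,j)$ if $j$ is forbidden at $x$.

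The new system is deterministic if the original is. For $S\subset X$ and nonempty $J\subset U$, we write
$$[S,J]=(S\setminus W)\cup\big((S\cap W)\times J\big).$$

**Proposition 2.1:**

(a) An admissible sequence of length $t$ in the two-control version leads from $\hat X$ to a set $[S,J]$, where $S\supset Xw$ for some sequence $w$ of the original system that is admissible at $X$ and has length at most $t$.

(b) For $j\in U$, the sequence $b^ja$ is admissible at $[S,\{0\}]$ if and only if $j$ is admissible at $S$, and it then leads to $[Sj,\{0\}]$. For $j=k-1$ the same holds starting from $[S,U]$.

**Proof:** By the definitions, $b$ leads from $[S,J]$ to $[S,J']$, where
$$J'=\big\{\min\{j+1,k-1\}\mid j\in J\big\}.$$
Also, $a$ is admissible at $[S,J]$ if and only if every $j\in J$ is admissible at $S$, and then
$$[S,J]\,a=\Big[\bigcup_{j\in J}Sj,\ \{0\}\Big].$$
This proves (b). Part (a) follows by induction from $\hat X=[X,U]$. When $b$ is applied, we keep $w$. When $a$ is applied, we append any $j\in J$ to $w$ and use Eq. (1.1). **Q.E.D.**

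### 2.2. A Timer

The next proposition provides a small system that signals when all $m$ agents have acted.

**Proposition 2.2:** Let $m\ge4$ and $L=\lceil\log_2m\rceil$. There is a deterministic system with $3L+1$ states and three controls $0,1,*$, called *signals*, together with sets $C_1,\ldots,C_m$ of $L+1$ states each, such that:

(a) Exactly one signal is admissible at $C_\ell$. It is $*$ if and only if $\ell=m$, and it leads to $C_{\ell+1}$, where $C_{m+1}=C_1$.

(b) Some function $\rho$ on the states maps the entire state space, as well as each $C_\ell$, onto $C_1$.

**Proof:** Let $z^L+p_{L-1}z^{L-1}+\cdots+p_1z+1$ be a primitive polynomial over the field of two elements. The residues $\xi=\sum_{i<L}\xi(i)z^i$ modulo this polynomial form a field in which $z$ has order $2^L-1$. Writing $c(\xi)=\xi(L-1)$, we have
$$(z\xi)(0)=c(\xi),\qquad (z\xi)(i)=\xi(i-1)+c(\xi)p_i,\quad 1\le i<L.\tag{2.1}$$

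The linear map
$$\xi\mapsto\big(c(\xi),c(z\xi),\ldots,c(z^{L-1}\xi)\big)$$
is one-to-one, since $c(z^{L-1-d}\xi)=1$ when $\xi$ has degree $d$. Hence exactly one residue $\bar\xi$ is mapped to $(1,\ldots,1)$, and $\bar\xi\ne0$. Define
$$\xi_\ell=z^{\ell-(m-L)}\bar\xi,\qquad c_\ell=c(\xi_\ell).$$
For $1\le\ell<m-L$ we have $0<m-L-\ell<2^L-1$, so $\xi_\ell\ne\bar\xi$. Therefore the string $c_1\cdots c_{m-1}$ has $L$ consecutive ones at its end and nowhere else. Let $r_\ell$ be the number of consecutive ones at the end of $c_1\cdots c_{\ell-1}$. Then $r_1=0$, $r_\ell<L$ for $\ell<m$, and $r_m=L$.

The states of the timer are the pairs $(i,\beta)$ with $0\le i<L$ and $\beta\in\{0,1\}$, and the integers $r=0,\ldots,L$. We let
$$C_\ell=\big\{(i,\xi_\ell(i))\mid 0\le i<L\big\}\cup\{r_\ell\},\qquad \rho(i,\beta)=\big(i,\xi_1(i)\big),\qquad\rho(r)=0.$$
This gives (b).

A signal $c\in\{0,1\}$ is forbidden at $(L-1,1-c)$ and at $r=L$. It moves $(L-1,c)$ to $(0,c)$, and for $i<L-1$ it moves $(i,\beta)$ to $(i+1,\beta+cp_{i+1})$, with the second entry taken modulo 2. It moves $r<L$ to $r+1$ if $c=1$, and to $0$ if $c=0$. The signal $*$ is forbidden at each $r<L$, and acts as $\rho$ elsewhere.

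At $C_\ell$ with $\ell<m$, only $c_\ell$ is admissible, and it leads to $C_{\ell+1}$ by Eq. (2.1). At $C_m$, only $*$ is admissible, and it leads to $C_1$. **Q.E.D.**

### 2.3. One Agent at a Time

We now introduce a multiagent problem. Its data, which do not depend on the number of agents $m$, are as follows.

1. A local system with a state space $Y$ of $q$ elements, a finite control space $V$, and transition sets $g(y,v)$. Some pairs may be forbidden.
2. A set $I(v)\subset Y$ for each $v\in V$. Each agent holds a subset $S$ of $Y$, and an admissible local control $v$ updates it to $Sv\cup I(v)$.
3. A regular language $R$ over $V$. A joint control is a string $u^1\cdots u^m\in R$, and it is admissible if each $u^\ell$ is admissible at the set of agent $\ell$.
4. Two special local controls, *set* and *test*, and a set $S_0\subset Y$. The control *set* is nowhere forbidden. It updates to $S_0$ every set that can be obtained from $Y$ by admissible updates, including $Y$ itself.

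We call the data deterministic if the local system is deterministic and all $I(v)$ are empty. We denote by $N_m$ the least number of admissible joint controls that lead from $(S_0,\ldots,S_0)$ to a vector of sets at each of which *test* is admissible. We assume that $N_m$ is finite.

To unfold this problem, we place the agents on a ring that turns at every step, so that only the agent in position 1 responds to the control. A stage consists of $m$ steps. The *ring system* has four kinds of states:

- the pairs $(i,y)$, with $1\le i\le m$ and $y\in Y$;
- the states of the timer of Prop. 2.2;
- the states $d$ of a finite automaton, called the *supervisor*;
- one more state $x^*$.

The supervisor is a complete deterministic automaton over $V\times\{0,1,*\}$, with initial state $d_0$ and transition function $\delta$. To describe its language, cut a string into blocks after each occurrence of the signal $*$. The string is accepted if it ends with $*$, it has at least two blocks, and the local controls are all *set* in the first block, all *test* in the last block, and form a string of $R$ in every other block. This language is regular and does not depend on $m$.

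The controls are the pairs $(v,c)\in V\times\{0,1,*\}$, and three more, called *restart*, *finish*, and *exit*. Every control moves $(i,y)$ to $(i-1,y)$ when $i\ge2$. The remaining states form a decision set $W$, on which the controls act as follows.

| Control | At $(1,y)$ | At timer states | At $d$ | At $x^*$ |
|---|---|---|---|---|
| $(v,c)$ | $\{m\}\times g(y,v)$ | as signal $c$ | $\{\delta(d,(v,c))\}\cup(\{m\}\times I(v))$ | forbidden |
| *restart* | $(m,y)$ | as $\rho$ | $d_0$ | $d_0$ |
| *finish* | $x^*$ | $x^*$ | $x^*$ if $d$ is accepting, else forbidden | $x^*$ |
| *exit* | forbidden | forbidden | forbidden | forbidden |

The control $(v,c)$ is also forbidden at $(1,y)$ if $v$ is forbidden at $y$, and at the timer states where $c$ is forbidden. The control *exit* is reserved for Section 3.

**Proposition 2.3:** Number the controls of the ring system so that *restart* is last. For $m\ge4$, its two-control version has $qm+O(\log m)$ states, and is deterministic if the data are. Moreover:

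(a) Some admissible sequence leads from $\hat X$ to $\{x^*\}$.

(b) Every admissible sequence of length at most $N_m$ leads from $\hat X$ to a set $[S,J]$ with $|S\cap W|\ge2$.

**Proof:** The ring system has $qm+O(\log m)$ states and a constant number of controls, and $|W|=O(\log m)$. This gives the number of states. Determinism is seen from the table.

Consider an admissible sequence of the ring system that starts at $X$ and does not use *finish*. Its first control must be *restart*, since all others are forbidden at $x^*$. By induction, every later uncertainty set consists of one of the sets $C_\ell$, one supervisor state, and at each ring position a subset of $Y$ that is obtained from $Y$ by admissible updates. In particular, it contains at least two states of $W$, and *exit* is never admissible.

After the last *restart*, the timer is at $C_1$ and the supervisor is at $d_0$. By Prop. 2.2, the signal $*$ then occurs exactly at every $m$th step. The set that is in position $\ell$ at the start of a stage reaches position 1 after $\ell-1$ steps. It is updated by the $\ell$th local control, and is back in position $\ell$ at the end of the stage. Thus a stage applies its $m$ local controls to the $m$ agents, and is admissible exactly when each of these controls is.

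It follows that *finish* can be applied next only if the steps since the last *restart* consist of a stage of *set* controls, which produces $(S_0,\ldots,S_0)$, then admissible joint controls, and then an admissible stage of *test* controls. This takes more than $N_m$ steps. Hence every admissible sequence $w$ of length at most $N_m$ satisfies $|Xw\cap W|\ge2$, and (b) follows from Prop. 2.1(a).

Conversely, apply *restart*, followed by the stages just described for a solution of the multiagent problem. Then $m$ applications of *finish* are admissible and lead to $\{x^*\}$. Part (a) follows from Prop. 2.1(b). **Q.E.D.**

## 3. THE GROWTH RATES FOR TWO CONTROLS

We apply Prop. 2.3 to two counters, which are multiagent forms of the constructions used for large control spaces in [Mar10] and [Ryz24]. In both, the local controls are *set*, *test*, *wrap*, *down*, and *keep*. The language $R$ consists of the strings
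$$\textit{wrap}\cdots\textit{wrap}\ \ \textit{down}\ \ \textit{keep}\cdots\textit{keep},$$
where the first and last parts may be empty.

**Example 3.1 (A Deterministic Ternary Counter)**

Let $Y=\{0,1,2\}$, $S_0=\{2\}$, and let all $I(v)$ be empty. The local controls act as follows, with a dash indicating a forbidden pair.

| $y$ | *set* | *test* | *wrap* | *down* | *keep* |
|---|---|---|---|---|---|
| 0 | 2 | 0 | 2 | – | 0 |
| 1 | 2 | – | – | 0 | 1 |
| 2 | 2 | – | – | 1 | 2 |

Admissible updates keep a set nonempty, so *set* has the required property. Starting from $S_0$, agent $\ell$ always holds a single digit $y^\ell$. Every admissible joint control reduces $\sum_\ell y^\ell3^{\ell-1}$ by exactly one, and such a control exists whenever this number is positive. Hence $q=3$ and $N_m=3^m-1$.

**Example 3.2 (A Binary Counter with One State per Agent)**

Let $Y=\{y\}$ and $S_0=Y$. An agent holds the digit 1 if its set is $Y$, and the digit 0 if its set is empty. The controls *test* and *wrap* are forbidden at $y$, and
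$$g(y,\textit{keep})=g(y,\textit{set})=Y,\qquad g(y,\textit{down})=\emptyset.$$
We let $I(\textit{set})=I(\textit{wrap})=Y$, and let the other sets $I(v)$ be empty.

A joint control with *down* in position $\ell$ is admissible exactly when the first $\ell-1$ digits are 0. It reduces the binary number held by the agents by one if the $\ell$th digit is 1, and does not reduce it otherwise. Hence $q=1$ and $N_m=2^m-1$.

We can now prove our main result.

**Proposition 3.1: (Two Controls Attain the Unrestricted Growth Rates)** There is a constant $c$ such that Eq. (1.3) holds for all sufficiently large $n$. Consequently, for every $k\ge2$,
$$\lim_{n\to\infty}Z_k(n)^{1/n}=2,\qquad \lim_{n\to\infty}M_k(n)^{1/n}=\lim_{n\to\infty}P_k(n)^{1/n}=3^{1/3}.$$

**Proof:** Consider the two-control system of Prop. 2.3, and denote by $e$ the state $(x^*,\textit{exit})$. By Prop. 2.3(a), followed by a suitable number of controls $b$, there is an admissible sequence $\bar w$ with $\hat X\bar w=\{e\}$. We will also use the following fact.

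(F) *Suppose that $w$ is admissible at $\hat X$ and has length at most $N_m$. If a control is inadmissible at $\hat Xw$, then it is forbidden at some state of $\hat Xw$ other than $e$.*

Indeed, the control must be $a$, and there is nothing to prove unless $e\in\hat Xw$. In that case Prop. 2.3(b) shows that $\hat Xw$ also contains $(x,\textit{exit})$ for some $x\in W$ with $x\ne x^*$. The control $a$ is forbidden there.

*Merging.* Use Example 3.1. The system is deterministic. By Prop. 2.3, it has a merging sequence, and every such sequence is longer than $N_m=3^m-1$.

*Termination.* Use Example 3.2. Assign the empty transition set to the pair $(e,a)$, and the transition set $\hat X$ to every other forbidden pair. Then $\bar wa$ leads from $\hat X$ to $\emptyset$.

Now follow any sequence of length at most $N_m$ from $\hat X$. As long as it is admissible in the unmodified system, the uncertainty set is nonempty, by Prop. 2.3(b). At the first inadmissible control the uncertainty set returns to $\hat X$, by (F), and the same argument applies to the rest of the sequence. Thus every terminating sequence is longer than $N_m=2^m-1$.

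*Spreading.* Use Example 3.1. Assign the transition set $\hat X$ to $(e,a)$, and the empty set to every other forbidden pair. The sequence $\bar w$ moves each state to $e$, so $\{x\}\bar wa=\hat X$ for all $x$.

Let $w$ have length at most $N_m$. If $w$ is admissible at $\hat X$ in the unmodified system, then each $\{x\}w$ is a single state. Otherwise, let $w'$ be its longest admissible prefix. By (F), the next control is forbidden at some state $y\ne e$ of $\hat Xw'$. By determinism, $\{x\}w'=\{y\}$ for some $x$, and so $\{x\}w=\emptyset$. Thus every spreading sequence is longer than $N_m=3^m-1$.

In each case there are $qm+O(\log m)$ states, so we may take $m=n/q-O(\log n)$. This proves Eq. (1.3). The limits follow from Eq. (1.2), since the three quantities are nondecreasing in $k$. **Q.E.D.**

If all states of the termination example are declared initial and accepting, we obtain an $n$-state nondeterministic automaton over two letters whose shortest rejected word has length at least $2^n/n^c$. Thus the bound that the subset construction gives for this length is sharp to within a polynomial factor over two letters.

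## 4. PROBLEMS WITH OBSERVATIONS

We now consider a partially observed Markov decision problem (POMDP) with $n$ states, one of which is a failure state. An initial distribution is given. After each transition the controller receives a random observation, whose distribution depends on the state just entered. The *safety problem* is to decide whether some policy avoids the failure state with probability one. Equivalently, we ask whether the optimal discounted cost is zero when only the failure state is costly.

The answer depends only on which probabilities are positive, and we take this information as the input. The uncertainty set is now the support of the conditional distribution of the state. DP over these sets solves the problem with $2^n\,\mathrm{poly}(n)$ operations on a random access machine.

The problem is EXPTIME-complete (see [Rei84], [CDH10]), but this does not determine the exponent. We will show that for multitape Turing machines the base 2 cannot be reduced. As in the lower bounds of [AIK84] for pebble games, we combine a simulation of alternating machines with the time hierarchy theorem. The difficulty is that no constant factor may be lost, either in the memory of the alternating machine or in the number of states that represent it.

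### 4.1. Alternating Simulation with the Exact Constant

It is classical that $T$ deterministic steps can be simulated in alternating space $O(\log T)$ [CKS81]. We need the constant in front of $\log_2T$ to be 1. The dyadic bookkeeping below is in the spirit of the oblivious simulation of [PiF79], and the refinement may be known, but we give a proof.

**Proposition 4.1:** Let $K$ be a positive integer, and let a binary language be decided by a multitape Turing machine within $2^{Km}$ steps on inputs of length $m$, for large $m$. Then, for large $m$, it is decided by an alternating machine whose computation paths are all finite, and which has three binary tapes with one head each: an input tape of $m$ cells, an auxiliary tape of $m$ cells, and a main tape of $Km$ cells.

**Proof:** Let $N=Km$ and $T=2^N$. We assume that the given machine has two-way infinite tapes and stays idle after halting. Suppressing the index of the tape, we define:

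- $s_t$, the control state at time $t$;
- $\sigma_t(p)$, the symbol located $p$ cells to the right of the head at time $t$, where $p$ may be negative;
- $\Delta(t,j)$, the displacement of the head from time $t-2^j$ to time $t$, when $t>0$ is divisible by $2^j$.

For $t>0$, let $2^{\nu(t)}$ be the largest power of 2 that divides $t$. We call $(t,p)$ *short* if $t=0$ or $|p|\le3\cdot2^{\nu(t)}$.

The alternating machine verifies claims about the value of $s_t$, of $\sigma_t(p)$ for a short pair, or of one bit of $\Delta(t,j)$ in two's complement notation. It begins with the claim that $s_T$ is accepting. Whenever it needs another such quantity, it guesses the value and branches universally. One branch continues with the guess. The other discards the current task and verifies the guess. The quantities are computed by four rules.

(1) The values of $s_0$ and $\sigma_0(p)$ are obtained from the input.

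(2) For $t>0$, the values of $s_t$, $\Delta(t,0)$, and $\sigma_t(p)$ with $|p|\le1$ are determined by $s_{t-1}$ and the symbols $\sigma_{t-1}(p')$ with $|p'|\le2$. These pairs are short.

(3) For $j\ge1$, a bit of
$$\Delta(t,j)=\Delta(t,j-1)+\Delta(t-2^{j-1},j-1)$$
is found by serial addition. The bits of the summands are requested one at a time, and only the carry is retained.

(4) For $t>0$ and $|p|\ge2$, let $j$ be the largest integer with $j\le\nu(t)$ and $2^j<|p|$. The cell in question was not visited during the last $2^j$ steps, so
$$\sigma_t(p)=\sigma_{t'}(p'),\qquad t'=t-2^j,\quad p'=p+\Delta(t,j).$$
The machine overwrites $p$ with $p'$, again requesting one bit of $\Delta(t,j)$ at a time.

The pair $(t',p')$ in rule (4) is short. Indeed, if $j=\nu(t)$, then $2^{j+1}$ divides $t'$ and $|p'|\le4\cdot2^j$. If $j<\nu(t)$, then $|p|\le2^{j+1}$, so that $|p'|\le3\cdot2^j$, while $\nu(t')=j$.

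Each rule refers only to earlier times or to displacements at the same time, and rule (3) reduces $j$. Hence all paths are finite. By induction in this order, a claim is accepted if and only if it is true.

It remains to bound the memory. In rule (4), both $t$ and $t'$ are divisible by $2^j$, and $|p|,|p'|\le2^{j+2}$. We store the offset in the lowest $j+4$ bits of a register, and the time divided by $2^j$ in the next $N+1-j$ bits. The other rules use this layout with $j=0$. Thus $N+5$ bits suffice. A change from one valid $j$ to another only moves the boundary between the two fields, filling in zeros or copies of the sign bit.

All operations can therefore be performed in place, with a constant number of counters of $O(\log N)$ bits. These counters and the five extra bits fit on the auxiliary tape when $m$ is large. **Q.E.D.**

### 4.2. A Lower Bound for the Safety Problem

**Proposition 4.2:** Let $0<\epsilon<1$. No multitape Turing machine decides the safety problem for POMDP with $n$ states, two controls, and two observations in $O(2^{(1-\epsilon)n})$ steps.

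**Proof:** Given $K$, let $q$ be the least integer with
$$\binom{q}{\lfloor q/2\rfloor}\ge16(K+1)2^K.\tag{4.1}$$
The left side is at least $2^q/(q+1)$, so $q=K+O(\log K)$. Fix $K$ so large that $(1-\epsilon)q<K-1$.

By the time hierarchy theorem for multitape machines [HeS66], some binary language is decidable in $O(2^{(K-1/2)m})$ steps but not in $O(2^{(K-1)m})$ steps. We will reduce it in polynomial time to safety problems with
$$n=qm+O(\log m)$$
states. A machine as in the statement would then decide the language in $O(2^{(K-1)m})$ steps, a contradiction.

*The alternating machine.* Take the machine of Prop. 4.1. We may assume that each of its moves consists of an existential choice of a transition rule $\tau$, followed by a universal choice of a bit $z$ that affects only the control state. We give the accepting configurations an idle rule, and the rejecting configurations no rule. Since the original paths are finite, the input is accepted if and only if the existential player can keep moving forever.

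*The agents.* Agent $\ell$ represents the $\ell$th input cell, the $\ell$th auxiliary cell, and the $\ell$th block of $K$ main cells, together with the positions of any heads on these cells. The number of possible contents $\gamma$ is
$$2^{K+2}\cdot4(K+1)=16(K+1)2^K.$$
By Eq. (4.1), we can assign to them distinct subsets $S_\gamma$ of a $q$-element set $Y$, each with $\lfloor q/2\rfloor$ elements.

A local control is a triple $v=(\gamma,\gamma',\tau)$. It is forbidden outside $S_\gamma$, and $g(y,v)=S_{\gamma'}$ for $y\in S_\gamma$. All $I(v)$ are empty. None of the assigned sets contains another, so $v$ is admissible exactly when the agent's content is $\gamma$, and it changes this content to $\gamma'$.

*The supervisor.* Form the ring system of Section 2.3 with only the controls $(v,c)$, without $x^*$, and with the following supervisor. It starts a stage in a state $d_{s,z}$, which records the control state $s$ produced by the last rule and the last universal bit $z$. While reading the local controls, it checks that they name the same rule $\tau$, that $\tau$ is applicable, and that $\tau$ transforms the listed old contents into the listed new contents.

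Heads move only between neighboring agents, so this check needs a number of states that does not depend on $m$. If the check fails, the last control of the stage, which carries the signal $*$, is forbidden. Otherwise this control leads to the set $\{d_{s',0},d_{s',1}\}$, where $s'$ is the new control state. The states $d_{s,z}$ are entered in no other way.

*The POMDP.* Take the two-control version of this system, and in addition forbid $b$ at the states $(x,k-1)$. Let every forbidden pair lead to a new, absorbing failure state, and let the other transitions be uniformly distributed over their transition sets. On entering $(d_{s,z},0)$ the observation is $z$. On entering any other state it is a fair random bit. The initial distribution is uniform over the set that represents the initial configuration, with the timer at $C_1$. There are $qm+O(\log m)$ states, and the instance can be constructed in time polynomial in $m$.

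A policy is safe if and only if, with probability one, it applies only controls that are admissible at the current uncertainty set. This set always contains timer states. Therefore both observations are always possible, and $b$ cannot be applied $k$ times in a row. By Prop. 2.1(b), a safe policy thus applies an infinite sequence of admissible controls of the ring system.

Each stage of this sequence carries out one legal existential move. The observation $z$ at the end of the stage removes $d_{s',1-z}$ from the uncertainty set and nothing else, so it carries out the universal move. All other observations remove nothing. Conversely, every legal existential move can be carried out by an admissible stage, because the controller knows the current configuration. It follows that a safe policy exists if and only if the input is accepted. **Q.E.D.**

## 5. CONCLUDING REMARKS

We have determined the exponential growth rates of three minimum time problems for every fixed number of controls greater than one. In each case the rate is the same as with arbitrarily many controls. The reason is that for a partially observed multiagent system with a regular control constraint, the intermediate states needed to apply the control one agent at a time can be represented by logarithmically many additional system states.

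Some finer questions remain. For termination, the upper and lower bounds differ by a polynomial factor, which we have not tried to minimize. For merging and spreading, the upper bounds quoted in Eq. (1.2) also contain a subexponential factor. Our construction relies on forbidden pairs, or on zero rows in the case of spreading, so it does not apply to synchronization of complete automata or to matrices without zero rows and columns.

Finally, Prop. 4.2 concerns multitape Turing machines, whereas the DP algorithm with the same exponent uses random access. We have not shown that the two exponents coincide within a single machine model.
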